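# Tensor products of greedy bases and combinatorial cubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1<p<\infty$. Kerkyacharian, Picard and Temlyakov proved that the norm of a sum of $m$ distinct elements of the $d$-fold tensor power of a greedy basis for $L_p([0,1))$ differs from $m^{1/p}$ by a factor of order at most $(\log 2m)^{(d-1)|1/2-1/p|}$. We replace $(\log 2m)^{d-1}$ by a combinatorial characteristic of the index set. This characteristic is never larger, and it stays bounded on index sets that contain no large two-dimensional Cartesian products. As a consequence we find, for every infinite $\Gamma\subset\mathbb N^d$, the exact order, in the worst case over greedy bases, of the democracy function and of the Lebesgue constants of the subsystem indexed by $\Gamma$. The weighted inequalities for the multivariate Haar basis are strengthened in the same way.

## 1. Introduction

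This paper is about the loss of efficiency that greedy approximation suffers when a univariate basis is replaced by a tensor product of bases. We first recall what is known. Throughout, $1<p<\infty$, $d\ge2$, $\mathbb N=\{1,2,\dots\}$, logarithms are to the base $2$, and
$$\delta:=|1/2-1/p|,\qquad h(p,d):=(d-1)\delta .$$

Let $\Psi=\{\psi_n\}$ be a normalized basis of a Banach space. By $\sigma_m(f,\Psi)$ we denote the distance from $f$ to the linear combinations of $m$ elements of $\Psi$. A greedy approximant $G_m(f,\Psi)$ keeps $m$ terms of the expansion of $f$ whose coefficients are largest in absolute value. Following [KT], we call $\Psi$ *greedy* if $\|f-G_m(f,\Psi)\|\le C\sigma_m(f,\Psi)$ for all $f$ and $m$. The Haar basis $\mathcal H_p$, normalized in $L_p([0,1))$, is greedy [T1]. For $p\ne2$ its tensor power $\mathcal H_p^d$ is not [T2].

Given normalized bases $\Psi_j=\{\psi^j_n\}_{n\in\mathbb N}$ for $L_p([0,1))$, $j=1,\dots,d$, we write $\Psi:=\Psi_1\times\dots\times\Psi_d$ for the system
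$$\psi_{\mathbf n}(x):=\psi^1_{n_1}(x_1)\cdots\psi^d_{n_d}(x_d),\qquad \mathbf n\in\mathbb N^d .$$
The constants implied by $\ll$ and $\asymp$ may depend on $p$, $d$ and the bases. They never depend on $m$, on the finite index set, or on the coefficients. The following is the main result of [KPT].

**Theorem A.** *Let $\Psi_1=\dots=\Psi_d$ be a greedy basis for $L_p([0,1))$, and let $\Lambda\subset\mathbb N^d$, $|\Lambda|=m$. If $2\le p<\infty$, then*
$$m^{1/p}\min_{\mathbf n\in\Lambda}|c_{\mathbf n}|\ll\Big\|\sum_{\mathbf n\in\Lambda}c_{\mathbf n}\psi_{\mathbf n}\Big\|_p\ll m^{1/p}(\log 2m)^{h(p,d)}\max_{\mathbf n\in\Lambda}|c_{\mathbf n}| .$$
*If $1<p\le2$, then*
$$m^{1/p}(\log 2m)^{-h(p,d)}\min_{\mathbf n\in\Lambda}|c_{\mathbf n}|\ll\Big\|\sum_{\mathbf n\in\Lambda}c_{\mathbf n}\psi_{\mathbf n}\Big\|_p\ll m^{1/p}\max_{\mathbf n\in\Lambda}|c_{\mathbf n}| .$$

For the Haar basis this is due to Wojtaszczyk [W], after partial results in [T2]. The same exponent appears in the study of the Weak Chebyshev Greedy Algorithm for tensor products [DGHKT]. Related logarithmic bounds in Hardy spaces are given in [AAB].

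As a function of $m$ alone, the factor in Theorem A cannot be reduced, because it is attained by $\mathcal H_p^d$. Smaller factors are known for particular systems. Kamont [K] constructed a general Haar system whose tensor powers are all greedy, and subsystems of $\mathcal H^d_p$ selected by the side lengths of the supports are treated in [KaT]. Those results use the geometry of the supports.

We show that, for arbitrary greedy bases, each of the $d-1$ logarithms can appear only if $\Lambda$ contains a specific combinatorial configuration.

**Definition 1.** Let $J\subset\{1,\dots,d\}$. A *$J$-cube of side $\kappa$* is a set $A_1\times\dots\times A_d$, where the $A_j$ are arbitrary subsets of $\mathbb N$ with $|A_j|=\kappa$ for $j\in J$ and $|A_j|=1$ for $j\notin J$. Its *dimension* is $|J|$. For a nonempty $\Lambda\subset\mathbb N^d$, let $\kappa_k(\Lambda)$ be the supremum of the sides of the $k$-dimensional cubes contained in $\Lambda$.

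**Definition 2.** A *line in direction $j$* is a subset of $\mathbb N^d$ obtained by fixing all coordinates except the $j$th. For a finite nonempty $\Lambda$, let $\Delta_k(\Lambda)$ be the largest $\Delta$ for which there is a nonempty $\Lambda'\subset\Lambda$ with the following property: every point of $\Lambda'$ lies on at least $k$ lines that each contain at least $\Delta$ points of $\Lambda'$. We put
$$D(\Lambda):=\prod_{k=2}^d\min\big\{\kappa_k(\Lambda)^{k-1},\ \log 2\Delta_k(\Lambda)\big\}.$$

These quantities do not decrease when $\Lambda$ is enlarged. If $|\Lambda|=m$, then $1\le\kappa_k(\Lambda)\le\Delta_k(\Lambda)\le m$, and so
$$1\le D(\Lambda)\le(\log 2m)^{d-1}.\tag{1.1}$$
Our main result is proved in Section 2.

**Theorem 1.** *Let $1<p<\infty$, let $\Psi_1,\dots,\Psi_d$ be greedy bases for $L_p([0,1))$, and let $\Lambda\subset\mathbb N^d$, $|\Lambda|=m$. If $2\le p<\infty$, then*
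$$m^{1/p}\min_{\mathbf n\in\Lambda}|c_{\mathbf n}|\ll\Big\|\sum_{\mathbf n\in\Lambda}c_{\mathbf n}\psi_{\mathbf n}\Big\|_p\ll m^{1/p}D(\Lambda)^{\delta}\max_{\mathbf n\in\Lambda}|c_{\mathbf n}| .\tag{1.2}$$
*If $1<p\le2$, then*
$$m^{1/p}D(\Lambda)^{-\delta}\min_{\mathbf n\in\Lambda}|c_{\mathbf n}|\ll\Big\|\sum_{\mathbf n\in\Lambda}c_{\mathbf n}\psi_{\mathbf n}\Big\|_p\ll m^{1/p}\max_{\mathbf n\in\Lambda}|c_{\mathbf n}| .\tag{1.3}$$

By (1.1), Theorem 1 contains Theorem A. To our knowledge it is new even for $\mathcal H_p^d$.

Since $\kappa_k\le\kappa_2$ for $k\ge2$, all the logarithms disappear when $\kappa_2(\Lambda)$ is bounded. For example, $D(\Lambda)=1$ for every finite nonempty subset of $\{n_1+\dots+n_{d-1}=n_d\}$. The same is true, with $d=2$, for the incidence relation of any finite projective plane. For each $0<\varepsilon<1$ there are also sets $\Lambda\subset\{1,\dots,N\}^d$ of cardinality $\gg N^{d-\varepsilon}$ with $D(\Lambda)$ bounded independently of $N$ (Remark 3.1).

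Theorem 1 leads to the correct exponent for every subsystem. Let $\Gamma\subset\mathbb N^d$ be infinite. Denote by $k(\Gamma)$ the largest $k$ with $\kappa_k(\Gamma)=\infty$, and put $k(\Gamma):=1$ if there is no such $k$. The democracy function of the subsystem is
$$\mu(m,\Psi,\Gamma):=\sup\Big\{\Big\|\sum_{\mathbf n\in A}\psi_{\mathbf n}\Big\|_p\Big/\Big\|\sum_{\mathbf n\in B}\psi_{\mathbf n}\Big\|_p:\ A,B\subset\Gamma,\ 1\le|A|=|B|\le m\Big\}.$$
Its Lebesgue constant $L(m,\Psi,\Gamma)$ is the least $L$ such that
$$\|f-G_m(f,\Psi)\|_p\le L\,\sigma_m(f,\Psi)$$
for every $f$ in the closed span of $\{\psi_{\mathbf n}\}_{\mathbf n\in\Gamma}$ and every choice of the greedy approximant. In Section 3 we prove the following.

**Theorem 2.** *Let $1<p<\infty$, let $\Gamma\subset\mathbb N^d$ be infinite, and put $k=k(\Gamma)$. For any greedy bases $\Psi_1,\dots,\Psi_d$ for $L_p([0,1))$,*
$$\mu(m,\Psi,\Gamma)\ll(\log 2m)^{h(p,k)},\qquad L(m,\Psi,\Gamma)\ll(\log 2m)^{h(p,k)},\tag{1.4}$$
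*with constants that also depend on $\Gamma$. Both estimates can be reversed, for all $m$, when $\Psi_1=\dots=\Psi_d$ is a suitable rearrangement of $\mathcal H_p$ depending on $\Gamma$.*

*In particular, for $p\ne2$, the system $\{\psi_{\mathbf n}\}_{\mathbf n\in\Gamma}$ is a greedy basis of its closed span for every choice of greedy $\Psi_1,\dots,\Psi_d$ if and only if $\kappa_2(\Gamma)<\infty$.*

Sharpness here refers to the worst basis. By Kamont's example it cannot hold for each individual basis. Section 3 also contains examples showing that both entries of the minimum in $D(\Lambda)$ have the right order.

Section 4 concerns the weighted inequalities used in restricted approximation [CDH]. As in [KPT], we index the multivariate Haar functions by their supports $I$ and normalize them so that $|h_I|=\chi_I$ almost everywhere. The constant univariate function has the separate index $[0,1]$. A set of such indices is identified with the corresponding subset of $\mathbb N^d$.

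**Theorem 3.** *Let $\alpha>0$, let $\Lambda$ be finite and nonempty, and put $S:=\sum_{I\in\Lambda}\||I|^{-\alpha}h_I\|_p^p$. With constants that also depend on $\alpha$,*
$$S\ll\Big\|\sum_{I\in\Lambda}|I|^{-\alpha}h_I\Big\|_p^p\ll D(\Lambda)^{p/2-1}S,\qquad 2\le p<\infty,$$
$$D(\Lambda)^{p/2-1}S\ll\Big\|\sum_{I\in\Lambda}|I|^{-\alpha}h_I\Big\|_p^p\ll S,\qquad 1<p\le2 .$$

Theorem 2 of [KPT] is this statement with $(\log 2|\Lambda|)^{d-1}$ in place of $D(\Lambda)$.

The proofs in [W] and [KPT] go by induction on $d$. We instead represent the squares of the elements of an arbitrary greedy basis as averages of a system with a scale structure (Lemma 2.1), and look for cubes in that system. The combinatorial tools are classical. The removal procedure in Lemmas 2.1 and 2.4 is the smallest-last ordering of graph theory [MB]; a procedure of this kind is applied to Carleson families in [R]. The convexity argument in Lemma 2.5 comes from the theorems of Kővári, Sós and Turán [KST] and of Erdős [E]. The idea that a combinatorial dimension of the index set should govern the exponent in a multilinear inequality is due to Blei [B], whose dimension is different from $k(\Gamma)$.

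## 2. Proof of Theorem 1

We use three known facts. The first is proved in [KT].

**Theorem 2.1.** *A normalized basis is greedy exactly when it is both unconditional and democratic. Here democratic means that $\|\sum_{n\in A}\psi_n\|\le C\|\sum_{n\in B}\psi_n\|$ whenever $|A|=|B|<\infty$.*

Second, every greedy basis for $L_p([0,1))$ satisfies, for finite $A$,
$$|A|^{1/p}\min_{n\in A}|c_n|\ll\Big\|\sum_{n\in A}c_n\psi_n\Big\|_p\ll|A|^{1/p}\max_{n\in A}|c_n|\tag{2.1}$$
(see [KPT, (2.1)]).

Third, a tensor product of one or more unconditional bases for $L_p([0,1))$ is an unconditional basis, and
$$\Big\|\sum c_{\mathbf n}\psi_{\mathbf n}\Big\|_p\asymp\Big\|\Big(\sum|c_{\mathbf n}\psi_{\mathbf n}|^2\Big)^{1/2}\Big\|_p .\tag{2.2}$$
This is the standard consequence of Khintchine's inequality applied in each variable (see [KPT, (2.3)]).

Comparing the $\ell_2$ and $\ell_p$ norms pointwise in (2.2), we obtain the lower estimate in (1.2), the upper estimate in (1.3), and the whole case $p=2$. The main work is the upper estimate in (1.2) for $p>2$. It will be an estimate for sums of nonnegative functions in $L_r$, with $r=p/2$.

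Fix $1<r<\infty$. Let $\Omega:=[0,1)\times[1,2)$, with Lebesgue measure. On $W:=\Omega\times\mathbb Z$ define the measure $\nu$ by $\nu(B\times\{t\}):=2^{rt}|B|$. For $w=(\omega,t)\in W$ and $a\in\mathbb Z$ we write $w+a:=(\omega,t+a)$. Then
$$\nu(Y+a)=2^{ra}\nu(Y)\tag{2.3}$$
for measurable $Y\subset W$.

**Lemma 2.1.** *Let $A\subset\mathbb N$ be finite. Let $g_n\in L_r([0,1))$, $n\in A$, be nonnegative and satisfy $\|\sum_{n\in B}g_n\|_r^r\le|B|$ for all $B\subset A$. Then there is a measurable map $\ell:W\to A\cup\{0\}$ such that*

(i) *$\displaystyle g_n(x)=\int_1^2\sum_{t\in\mathbb Z}2^t\chi_{\{\ell=n\}}((x,\xi),t)\,d\xi$ for $n\in A$;*

(ii) *$\nu\{\ell=n\}\le1$ for $n\in A$;*

(iii) *$\ell(w)\ne0$ implies $\ell(w-1)\ne0$.*

*Proof.* We take the $g_n$ to be finite everywhere. For nonempty $B\subset A$ and $g_B:=\sum_{n\in B}g_n$ we have
$$\sum_{n\in B}\int g_ng_B^{r-1}=\int g_B^r\le|B| .$$
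Hence some $n\in B$ satisfies $\int g_ng_B^{r-1}\le1$. Start with $B=A$, place such an element last, remove it, and repeat. This gives an enumeration $n(1),\dots,n(N)$ of $A$ such that
$$\int g_{n(i)}F_i^{r-1}\le1,\qquad F_i:=g_{n(1)}+\dots+g_{n(i)},\quad F_0:=0 .$$

Put $\ell((x,\xi),t):=n(i)$ if $F_{i-1}(x)<\xi2^t\le F_i(x)$, and $\ell((x,\xi),t):=0$ if $\xi2^t>F_N(x)$. Property (iii) is clear. The substitution $u=\xi2^t$ gives (i). Since $2^t\le u$, the same substitution gives
$$\nu\{\ell=n(i)\}\le\int_0^1\int_{F_{i-1}(x)}^{F_i(x)}u^{r-1}\,du\,dx\le\int g_{n(i)}F_i^{r-1}\le1 .\qquad\square$$

In Lemmas 2.3–2.5, the set $\Lambda\subset\mathbb N^d$ with $|\Lambda|=m$ is fixed. So are measurable maps $\ell_1,\dots,\ell_d:W\to\mathbb N\cup\{0\}$ that take finitely many values and satisfy (ii) and (iii). We call $\ell_j(w)$ the *label* of $w$ in direction $j$. Put
$$E:=\{\mathbf w\in W^d:\ (\ell_1(w_1),\dots,\ell_d(w_d))\in\Lambda\}.$$
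By (ii), $\nu^d(E)\le m$. We identify $W^d$ with $\Omega^d\times\mathbb Z^d$, and for measurable $Z\subset E$ we define
$$F_Z(\boldsymbol\omega):=\sum_{\mathbf t\in\mathbb Z^d}2^{t_1+\dots+t_d}\chi_Z(\boldsymbol\omega,\mathbf t),\qquad\boldsymbol\omega\in\Omega^d .$$

For an integer $a\ge1$, a *$j$-cell of order $a$* is a set $U=\{\ell_j=n\}+a$ with $n\ne0$. By (iii), a point $w$ with $\ell_j(w)\ne0$ lies in exactly one $j$-cell of each order. To a $j$-cell $U$ of order $a$ we attach the measure $\pi_U(Y):=2^{-ra}\nu(Y\cap U)$. By (ii) and (2.3),
$$\pi_U(W)\le1,\qquad\pi_U\{\ell_j=n\}\le2^{-a}\quad(n\ne0).\tag{2.4}$$

Once a direction $j$ is chosen, we write points of $W^d$ as $(y,\mathbf w')$, where $y$ is the $j$th coordinate. Sections are denoted by $Z(\mathbf w'):=\{y:(y,\mathbf w')\in Z\}$.

**Definition 2.1.** Let $M\ge1$. A measurable set $Z\subset E$ is *$M$-thin in direction $j$* if
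$$\pi_U(Z(\mathbf w'))\le2^{d-a/M}\tag{2.5}$$
for all $a\ge1$, all $j$-cells $U$ of order $a$, and all $\mathbf w'\in W^{d-1}$.

For $a<M$, (2.5) holds automatically. Thinness is preserved when we pass to a measurable subset or increase $M$.

**Lemma 2.2.** *Let $b>1$. For nonnegative numbers $y_s$, $s\in\mathbb Z$,*
$$\Big(\sum_sb^sy_s\Big)^r\le C(b,r)\sum_sb^{rs}(y_s+y_s^{r+1}).$$

*Proof.* Denote the sum on the right by $G^r$. We may assume $0<G<\infty$. For $b^s\ge G$ use $y_s\le(Gb^{-s})^r$, and for $b^s<G$ use $y_s\le(Gb^{-s})^{r/(r+1)}$. Then
$$\sum_sb^sy_s\le G^r\sum_{b^s\ge G}b^{s(1-r)}+G^{r/(r+1)}\sum_{b^s<G}b^{s/(r+1)}\le C'(b,r)G .\qquad\square$$

**Lemma 2.3.** *Suppose that $Z\subset E$ is $M_j$-thin in direction $j$ for every $j\ne j_0$, and let $M:=\prod_{j\ne j_0}M_j$. Then*
$$\|F_Z\|_r^r\le C(r,d)M^{r-1}m .$$

*Proof.* We may take $j_0=d$. Let $\mathbb Z^d_0:=\{\mathbf a\in\mathbb Z^d:a_1+\dots+a_d=0\}$, and put $\|\mathbf a\|:=\max_{j<d}|a_j|/M_j$. We first show that
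$$\nu^d\{\mathbf w\in Z:\mathbf w+\mathbf a\in Z\}\le2^{d-\|\mathbf a\|}m,\qquad\mathbf a\in\mathbb Z_0^d.\tag{2.6}$$

This is clear for $\mathbf a=0$. By (2.3), translation by an element of $\mathbb Z_0^d$ preserves $\nu^d$, so the left side of (2.6) is the same for $\mathbf a$ and $-\mathbf a$. We may therefore assume that $\|\mathbf a\|=a_j/M_j$ with $j<d$ and $a_j\ge1$.

Fix $\mathbf n\in\Lambda$ and let $U:=\{\ell_j=n_j\}+a_j$. By (2.3) and (2.5), for every $\mathbf w'$,
$$\nu\{y:\ \ell_j(y)=n_j,\ (y,\mathbf w')+\mathbf a\in Z\}=\pi_U\big(Z(\mathbf w'+\mathbf a')\big)\le2^{d-\|\mathbf a\|}.$$
Integrate in $\mathbf w'$ over $\prod_{i\ne j}\{\ell_i=n_i\}$, a set of measure at most $1$, and sum over $\mathbf n\in\Lambda$. This proves (2.6).

Let $V(\mathbf w)$ be the number of $\mathbf a\in\mathbb Z_0^d$ with $\mathbf w+\mathbf a\in Z$. Write $V=\sum_{i\ge0}V_i$, where $V_i$ counts only the vectors with $i\le\|\mathbf a\|<i+1$. There are at most $B_i:=(3i+3)^{d-1}M$ such vectors. Thus $V_i\le B_i$, and $\int_ZV_i\,d\nu^d\le B_i2^{d-i}m$ by (2.6). Minkowski's inequality gives
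$$\Big(\int_ZV^r\,d\nu^d\Big)^{1/r}\le\sum_{i\ge0}B_i(2^{d-i}m)^{1/r}\le C(r,d)Mm^{1/r}.\tag{2.7}$$

Let $N_s(\boldsymbol\omega)$ be the number of $\mathbf t$ with $t_1+\dots+t_d=s$ and $(\boldsymbol\omega,\mathbf t)\in Z$. Then $F_Z=\sum_s2^sN_s$, and
$$\sum_s2^{rs}\int N_s=\nu^d(Z)\le m,\qquad\sum_s2^{rs}\int N_s^{r+1}=\int_ZV^r\,d\nu^d .$$
Apply Lemma 2.2 with $b=2$ and $y_s=N_s(\boldsymbol\omega)/M$, and integrate. We obtain
$$\|F_Z\|_r^r\le C(r)\Big(M^{r-1}m+M^{-1}\int_ZV^r\,d\nu^d\Big),$$
and (2.7) finishes the proof. $\square$

The next two lemmas split $E$ into thin sets. They correspond to the two entries of the minimum in $D(\Lambda)$.

**Lemma 2.4.** *Let $2\le k\le d$ and $M:=\log2\Delta_k(\Lambda)$. Then $E$ can be partitioned into at most $2^d$ measurable sets, each of which is $M$-thin in $d-k+1$ directions.*

*Proof.* Put $\Delta:=\Delta_k(\Lambda)$. By the maximality of $\Delta$, every nonempty $\Lambda'\subset\Lambda$ has a point $\mathbf n$ and a set $J$ of $d-k+1$ directions such that the lines through $\mathbf n$ in these directions each contain at most $\Delta$ points of $\Lambda'$. Start with $\Lambda'=\Lambda$, remove such a point, put it into a class $\Lambda_J$, and repeat until nothing is left.

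A line in a direction $j\in J$ contains at most $\Delta$ points of $\Lambda_J$, since all of them were still present when the first of them was removed. Let $Z_J$ be the part of $E$ whose labels lie in $\Lambda_J$. For $j\in J$ and a $j$-cell $U$ of order $a$, (2.4) gives
$$\pi_U(Z_J(\mathbf w'))\le\min(1,\Delta2^{-a})\le(\Delta2^{-a})^{1/M}\le2^{1-a/M}.\qquad\square$$

**Lemma 2.5.** *Let $2\le k\le d$. There is a number $M\le C(d)\kappa_k(\Lambda)^{k-1}$ such that $E$ can be partitioned into at most $2^d$ measurable sets, each of which is $M$-thin in $d-k+1$ directions.*

*Proof.* Put
$$\kappa:=\kappa_k(\Lambda)+1,\qquad K:=4d^2\kappa,\qquad M:=8K^{k-1},\qquad\lambda_i:=K^i/M\quad(0\le i\le k).$$
Since $K\ge32$, we have $\log M\le3+(d-1)\sqrt K\le d\sqrt K\le K$. For $a\ge M$ it follows that $\log a\le aK/M$. Hence, for $a\ge M$ and $0\le i\le k-1$,
$$a^i\le2^{\lambda_ia},\qquad1\le a/M\le\lambda_ia\le a/8,\qquad\kappa\le2^{a/2}.\tag{2.8}$$

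I. We first measure how many cubes lie near a point of $E$. Let $\mathbf w\in E$, let $J\subset\{1,\dots,d\}$ with $|J|\le k$, and let $\mathbf b\in\mathbb N^J$. For $l\in J$, let $U_l$ be the $l$-cell of order $b_l$ containing $w_l$. On the set of arrays $v=(v_{l,s})$, where $l\in J$, $1\le s\le\kappa$ and $v_{l,s}\in W$, consider the measure
$$\Pi:=\bigotimes_{l\in J}\pi_{U_l}^{\otimes\kappa}.$$
Its total mass is at most $1$. Call $v$ *good for $\mathbf w$* if the product of the sets
$$\{\ell_l(v_{l,1}),\dots,\ell_l(v_{l,\kappa})\}\quad(l\in J),\qquad\{\ell_l(w_l)\}\quad(l\notin J)$$
is a $J$-cube of side $\kappa$ contained in $\Lambda$. Let $q_J(\mathbf w,\mathbf b)$ be the $\Pi$-measure of the set of good arrays. For $J=\emptyset$ there is a single, empty, array of mass $1$, so $q_\emptyset=1$ on $E$.

The number $q_J(\mathbf w,\mathbf b)$ depends on $\mathbf w$ only through the labels $\ell_l(w_l-b_l)$ for $l\in J$ and $\ell_l(w_l)$ for $l\notin J$. All sets defined below are therefore measurable.

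For an integer $a\ge M$, we say that $\mathbf w\in E$ is *$(J,a)$-rich* if
$$q_J(\mathbf w,\mathbf b)\ge2^{-\lambda_{|J|}a}\quad\text{for some }\mathbf b\in\{1,\dots,a\}^J .$$
Every point of $E$ is $(\emptyset,a)$-rich. A $(J,a)$-rich point is also $(J,a+1)$-rich. If $|J|=k$, no point is $(J,a)$-rich, because $\Lambda$ contains no $k$-dimensional cube of side $\kappa$.

II. Let $i:=|J|\le k-1$, $j\notin J$ and $a\ge M$. Denote by $R=R(J,j,a)$ the set of points that are $(J,a)$-rich but not $(J\cup\{j\},a)$-rich. We claim that
$$\pi_U(R(\mathbf w'))\le2^{-a/M}\tag{2.9}$$
for every $j$-cell $U$ of order $a$ and every $\mathbf w'$.

Suppose that (2.9) fails. There are $a^i$ vectors $\mathbf b\in\{1,\dots,a\}^J$. For one of them the set
$$Y:=\{y\in U\cap R(\mathbf w'):\ q_J((y,\mathbf w'),\mathbf b)\ge2^{-\lambda_ia}\}$$
satisfies $\pi_U(Y)\ge a^{-i}2^{-a/M}$. Since $j\notin J$, the measure $\Pi$ attached to $(y,\mathbf w')$, $J$ and $\mathbf b$ does not depend on $y$.

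For an array $v$, let $Y(v)$ be the set of $y\in Y$ such that $v$ is good for $(y,\mathbf w')$, and put $\tau(v):=\pi_U(Y(v))$. By Fubini's theorem and (2.8),
$$\int\tau\,d\Pi\ge a^{-i}2^{-a/M}2^{-\lambda_ia}\ge2^{-3\lambda_ia}=:\theta .$$
Again by (2.8),
$$\theta/2\ge2^{-4\lambda_ia}\ge2^{-a/2}\ge\kappa2^{-a}.$$

If $y_1,\dots,y_\kappa\in Y(v)$ have distinct labels in direction $j$, then together with $v$ they generate a $(J\cup\{j\})$-cube of side $\kappa$ contained in $\Lambda$. Points of $Y$ have nonzero labels. Choosing the $y_s$ one after another and using (2.4), we see that these tuples have $\pi_U^{\otimes\kappa}$-measure at least $(\tau(v)-\kappa2^{-a})_+^\kappa$.

Extend $\mathbf b$ to $\mathbf b^*\in\{1,\dots,a\}^{J\cup\{j\}}$ by $b^*_j:=a$. Since $\Pi$ has mass at most $1$, Hölder's inequality gives, for every $y\in Y$,
$$q_{J\cup\{j\}}((y,\mathbf w'),\mathbf b^*)\ge\int(\tau-\kappa2^{-a})_+^\kappa\,d\Pi\ge(\theta-\kappa2^{-a})^\kappa\ge2^{-4\kappa\lambda_ia}\ge2^{-\lambda_{i+1}a}.$$
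So $(y,\mathbf w')$ is $(J\cup\{j\},a)$-rich. This contradicts $\emptyset\ne Y\subset R(\mathbf w')$, and (2.9) is proved.

III. For $\mathbf w\in E$ we build sets $J_M(\mathbf w)\subset J_{M+1}(\mathbf w)\subset\dots$. Start with $J=\emptyset$. At stage $a=M,M+1,\dots$, as long as there is a $j\notin J$ such that $\mathbf w$ is $(J\cup\{j\},a)$-rich, add the smallest such $j$ to $J$. Let $J_a(\mathbf w)$ be the set obtained at the end of the stage.

By the properties listed in I, the point $\mathbf w$ is $(J_a(\mathbf w),a)$-rich and $|J_a(\mathbf w)|\le k-1$. Hence the union $J(\mathbf w)$ of these sets has at most $k-1$ elements. The sets $Z_J:=\{\mathbf w\in E:J(\mathbf w)=J\}$, $|J|\le k-1$, form a partition of $E$.

If $j\notin J$ and $a\ge M$, then by construction
$$Z_J\subset\bigcup_{J'\subset J}R(J',j,a).$$
By (2.9), $Z_J$ is $M$-thin in every direction $j\notin J$. There are at least $d-k+1$ such directions. $\square$

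*Proof of Theorem 1.* Let $p>2$ and $r:=p/2$. By (2.2), it is enough to prove the upper estimate in (1.2) for $c_{\mathbf n}=1$.

By (2.1) and (2.2) there is a $c>0$ such that the functions $g^j_n:=c|\psi^j_n|^2$ satisfy $\|\sum_{n\in B}g^j_n\|_r^r\le|B|$ for all $j$ and all finite $B$. Apply Lemma 2.1 in each variable, with $A$ the corresponding projection of $\Lambda$. This gives maps $\ell_1,\dots,\ell_d$. By (i),
$$c^d\sum_{\mathbf n\in\Lambda}|\psi_{\mathbf n}(x)|^2=\int_{[1,2)^d}F_E\big((x_1,\xi_1),\dots,(x_d,\xi_d)\big)\,d\xi .$$
Hence, by (2.2) and Jensen's inequality,
$$\Big\|\sum_{\mathbf n\in\Lambda}\psi_{\mathbf n}\Big\|_p^p\ll\|F_E\|_r^r .\tag{2.10}$$

Let $D_k:=\min\{\kappa_k(\Lambda)^{k-1},\log2\Delta_k(\Lambda)\}$. For each $k=2,\dots,d$, either Lemma 2.4 or Lemma 2.5 partitions $E$ into at most $2^d$ sets that are $C(d)D_k$-thin in $d-k+1$ directions. The common refinement of these partitions has at most $2^{d^2}$ members.

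Let $Z$ be one of them. Choose distinct directions $j_d,j_{d-1},\dots,j_2$, in this order, so that $Z$ is $C(d)D_k$-thin in direction $j_k$. This is possible because $d-k+1$ directions are available for $j_k$ and only $d-k$ have been used. Lemma 2.3 gives $\|F_Z\|_r^r\ll D(\Lambda)^{r-1}m$. Since $F_E=\sum_ZF_Z$, we deduce from (2.10) that
$$\Big\|\sum_{\mathbf n\in\Lambda}\psi_{\mathbf n}\Big\|_p\ll m^{1/p}D(\Lambda)^{1/2-1/p}.\tag{2.11}$$
This proves (1.2). The proof of (2.11) used only that each $\Psi_j$ is unconditional and satisfies $\|\sum_{n\in B}\psi^j_n\|_p\ll|B|^{1/p}$.

Now let $1<p<2$ and $p':=p/(p-1)$. The system $\{\varphi^j_n\}$ biorthogonal to $\Psi_j$ is an unconditional basis for $L_{p'}([0,1))$. By unconditionality and (2.1), the $i$th largest of the numbers $|\langle f,\varphi^j_n\rangle|$ is $\ll i^{-1/p}\|f\|_p$. Therefore
$$\Big\|\sum_{n\in B}\varphi^j_n\Big\|_{p'}\ll\sum_{i\le|B|}i^{-1/p}\ll|B|^{1/p'}.$$
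Thus (2.11), with $p'$ in place of $p$, holds for the products $\varphi_{\mathbf n}$. We obtain
$$m=\Big\langle\sum_{\mathbf n\in\Lambda}\psi_{\mathbf n},\sum_{\mathbf n\in\Lambda}\varphi_{\mathbf n}\Big\rangle\ll\Big\|\sum_{\mathbf n\in\Lambda}\psi_{\mathbf n}\Big\|_p\,m^{1/p'}D(\Lambda)^\delta .$$
Together with (2.2), this gives the lower estimate in (1.3). $\square$

## 3. Proof of Theorem 2

I. We begin with the upper estimates. Let $k=k(\Gamma)$. If $\Lambda\subset\Gamma$ and $1\le|\Lambda|\le m$, then
$$D(\Lambda)\le(\log2m)^{k-1}\prod_{i=k+1}^d\kappa_i(\Gamma)^{i-1},\tag{3.1}$$
and the product is finite. The bound for $\mu$ now follows from Theorem 1.

The passage to $L$ is the usual argument from [KT] and [W]. Write $S_A$ for the coordinate projection onto $A$. Let $f$ be in the closed span of $\{\psi_{\mathbf n}\}_{\mathbf n\in\Gamma}$, and let $G_m(f,\Psi)=S_Qf$ with $|Q|=m$. If $Q\not\subset\Gamma$, then $S_Qf=f$. So assume that $Q\subset\Gamma$.

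Let $g$ be a linear combination of $\psi_{\mathbf n}$, $\mathbf n\in P$, where $|P|=m$. Put $P':=(P\setminus Q)\cap\Gamma$. Then $|P'|\le|Q\setminus P|$, and no coefficient of $f$ on $P'$ is larger in absolute value than a coefficient on $Q\setminus P$. By Theorem 1 and (3.1),
$$\|S_{P'}f\|_p\ll(\log2m)^{h(p,k)}\|S_{Q\setminus P}f\|_p .$$
Both $S_{Q\setminus P}f$ and $f-S_{P\cup Q}f$ are coordinate projections of $f-g$, so their norms are $\ll\|f-g\|_p$. Since $f-S_Qf=(f-S_{P\cup Q}f)+S_{P'}f$, the bound for $L$ follows.

II. We turn to the lower estimates. Both $\mu$ and $L$ are at least $1$, so we may assume that $k\ge2$ and that $m$ is large. For some $J$ with $|J|=k$, the set $\Gamma$ contains $J$-cubes of arbitrarily large side. We may take $J=\{1,\dots,k\}$.

Choose $J$-cubes $A_1^s\times\dots\times A_d^s\subset\Gamma$ of side $2^{s+1}-1$, $s=1,2,\dots$, so that the sets $A_j^s$ with $j\le k$ and $s\ge1$ are pairwise disjoint and their union has infinite complement. This is done by induction. At each step we take a sufficiently large cube, discard the finitely many integers already used or reserved, select disjoint subsets of its first $k$ sides, and reserve one new integer.

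Next choose pairwise disjoint dyadic intervals $I_j^s\subset[0,1/2)$, for $j\le k$ and $s\ge1$. The interval $I_j^s$ has exactly $2^{s+1}-1$ dyadic subintervals of length at least $2^{-s}|I^s_j|$. Give the corresponding Haar functions the numbers from $A_j^s$, and give the remaining Haar functions the remaining numbers. By Theorem 2.1 this rearrangement of $\mathcal H_p$ is greedy. We use it in all $d$ variables.

Let $\Lambda_s$ consist of the points of the $s$th cube whose first $k$ coordinates correspond to intervals $I_1,\dots,I_k$ with $\prod_{j\le k}|I_j|/|I_j^s|=2^{-s}$. These boxes have $T_s:=\binom{s+k-1}{k-1}$ possible shapes, and the $2^s$ boxes of each shape tile $I_1^s\times\dots\times I_k^s$. Thus $m_s:=|\Lambda_s|=2^sT_s$, and by (2.2)
$$\Big\|\sum_{\mathbf n\in\Lambda_s}\psi_{\mathbf n}\Big\|_p\asymp2^{s/p}T_s^{1/2}=m_s^{1/p}T_s^{1/2-1/p}.\tag{3.2}$$

There are lines containing arbitrarily many points of $\Gamma$. So we can choose a set $\Lambda_s'\subset\Gamma\setminus\Lambda_s$ of $m_s$ points on one line. By (2.1), the sum over $\Lambda'_s$ has norm $\asymp m_s^{1/p}$.

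Given $m$, take the largest $s$ with $m_s\le m$. Then $s\asymp\log m$. Calling the sets $\Lambda_s$ and $\Lambda_s'$ by the names $A$ and $B$ in the appropriate order, we get
$$\Big\|\sum_{\mathbf n\in A}\psi_{\mathbf n}\Big\|_p\gg(\log2m)^{h(p,k)}\Big\|\sum_{\mathbf n\in B}\psi_{\mathbf n}\Big\|_p .$$
This is the lower estimate for $\mu$.

For $L$, take $B'\subset\Gamma\setminus(A\cup B)$ with $|B'|=m-m_s$, and let
$$f:=\sum_{\mathbf n\in A}\psi_{\mathbf n}+2\sum_{\mathbf n\in B\cup B'}\psi_{\mathbf n}.$$
Then $f-G_m(f,\Psi)=\sum_{\mathbf n\in A}\psi_{\mathbf n}$, while $\sigma_m(f,\Psi)\le2\|\sum_{\mathbf n\in B}\psi_{\mathbf n}\|_p$. This gives the lower estimate for $L$.

Finally, $k(\Gamma)=1$ exactly when $\kappa_2(\Gamma)<\infty$. The last assertion of Theorem 2 therefore follows from Theorem 2.1. $\square$

We now test the two entries of the minimum in $D(\Lambda)$.

**Proposition 3.1.** *Let $\Psi=\mathcal H_p^d$.*

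(a) *Let $u_2\ge\dots\ge u_d\ge1$ be integers. There are arbitrarily large finite sets $\Lambda$ such that $\log2\Delta_k(\Lambda)\le u_k$ for $2\le k\le d$ and*
$$\Big\|\sum_{\mathbf n\in\Lambda}\psi_{\mathbf n}\Big\|_p\asymp|\Lambda|^{1/p}(u_2\cdots u_d)^{1/2-1/p}.$$

(b) *For every integer $u\ge1$ there is a finite set $\Lambda'$ such that $\kappa_k(\Lambda')^{k-1}\le C(d)u$ for $2\le k\le d$ and*
$$\Big\|\sum_{\mathbf n\in\Lambda'}\psi_{\mathbf n}\Big\|_p\asymp|\Lambda'|^{1/p}u^{(d-1)(1/2-1/p)}.$$

*In particular, for $p\ne2$, Theorem 1 becomes false if any of the exponents $k-1$ in $D(\Lambda)$ is decreased.*

*Proof.* (a) Take $s\ge u_2+\dots+u_d$. Let $\Lambda$ index all products of nonconstant Haar functions whose supports have lengths $2^{-s_1},\dots,2^{-s_d}$, where $0\le s_j<u_j$ for $j\ge2$ and $s_1+\dots+s_d=s$. There are $T:=u_2\cdots u_d$ shapes, and $|\Lambda|=2^sT$. The norm is computed as in (3.2).

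On a line in a direction $j\ge2$, the other coordinates determine $s_j$. Such a line therefore contains at most $2^{u_j-1}$ points of $\Lambda$. Any $k$ directions include one with $j\ge k$, so $\Delta_k(\Lambda)\le2^{u_k-1}$.

(b) In (a) take $u_2=\dots=u_d=u$ and $s=du$. Form $\Lambda'$ by keeping each point of $\Lambda$ independently with probability $1/2$.

All coordinates of points of $\Lambda$ are at most $2^{s+1}$. Hence $\Lambda$ contains at most $2^{d+(s+1)d\kappa}$ cubes of dimension $k$ and side $\kappa$. Each of them lies in $\Lambda'$ with probability $2^{-\kappa^k}$. If $\kappa^{k-1}\ge d(s+4)$, the probability that $\Lambda'$ contains one of them is at most $2^{-2d}$. Now $d\,2^{-2d}<1/2$, while $|\Lambda'|\ge|\Lambda|/2$ with probability at least $1/2$. So there is a choice of $\Lambda'$ with $|\Lambda'|\ge|\Lambda|/2$ and $\kappa_k(\Lambda')^{k-1}<d(s+4)$ for all $k\ge2$.

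The number of supports from $\Lambda'$ that contain a point $x$ is at most $T=u^{d-1}$, and its mean is at least $T/2$. It is therefore at least $T/4$ on a set of measure at least $1/4$. By (2.2) the norm is $\asymp2^{s/p}T^{1/2}$, as required. $\square$

*Remark 3.1.* Let $0<\varepsilon<1$, and keep each point of $\{1,\dots,N\}^d$ independently with probability $N^{-\varepsilon}$. Fix an integer $\kappa>d/\varepsilon$. The expected number of two-dimensional cubes of side $\kappa$ in the resulting set $\Lambda$ is at most $d^2N^{d\kappa-\varepsilon\kappa^2}$, which tends to $0$ as $N\to\infty$. Hence, with probability tending to $1$, we have $|\Lambda|\ge N^{d-\varepsilon}/2$ and $D(\Lambda)\le\kappa^{d(d-1)/2}$. On all subsets of such a $\Lambda$, Theorem 1 has no logarithmic factor.

## 4. Proof of Theorem 3

As in Section 2, (2.2) gives the lower estimate for $p\ge2$, the upper estimate for $p\le2$, and the case $p=2$.

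Let $p>2$, $r:=p/2$ and $D:=D(\Lambda)$. Put
$$\Lambda(s):=\{I\in\Lambda:|I|=2^{-s}\},\qquad N_s:=\sum_{I\in\Lambda(s)}\chi_I .$$
Apply Theorem 1 and (2.2) to each nonempty $\Lambda(s)$, with the Haar basis normalized in $L_{2r+2}$. Since $D(\Lambda(s))\le D$, we get $2^s\int N_s^{r+1}\ll D^r|\Lambda(s)|$, that is,
$$\int N_s^{r+1}\ll D^r\int N_s .$$
Now use (2.2), and then Lemma 2.2 with $b=2^{2\alpha}$ and $y_s=N_s/D$:
$$\begin{aligned}\Big\|\sum_{I\in\Lambda}|I|^{-\alpha}h_I\Big\|_p^p&\ll\int\Big(\sum_s2^{2\alpha s}N_s\Big)^r\ll\sum_s2^{\alpha ps}\Big(D^{r-1}\int N_s+D^{-1}\int N_s^{r+1}\Big)\\&\ll D^{r-1}\sum_{I\in\Lambda}|I|^{1-\alpha p}=D^{p/2-1}S .\end{aligned}$$

For $1<p<2$ we use the duality argument of [KPT, Section 3]. The estimate just proved, with $p'$ and $\alpha(p-1)$ in place of $p$ and $\alpha$, gives
$$S=\Big\langle\sum_{I\in\Lambda}|I|^{-\alpha}h_I,\sum_{I\in\Lambda}|I|^{-\alpha(p-1)}h_I\Big\rangle\ll\Big\|\sum_{I\in\Lambda}|I|^{-\alpha}h_I\Big\|_p\,D^{1/p-1/2}S^{1/p'} .$$
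This is the remaining lower estimate. $\square$
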